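\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\bw}{\mathbf w}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\Close}{\operatorname{closure}}
\newcommand{\dom}{\operatorname{dom}}

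\title{A Generalized Representer Theorem for\\ Arbitrary Finite Dimensional Subspace Valued Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Necessary and sufficient conditions are given for a regularizer on a separable Hilbert space to admit any representer theorem in which each scalar measurement contributes finitely many basis functions. Earlier characterizations prescribe these functions, or impose algebraic axioms on the subspace valued map that produces them. Here the map is arbitrary and need not even be measurable. For coercive, weakly lower semicontinuous regularizers, convex or not, we prove that such a theorem holds if and only if a multiple kernel representer theorem holds. Up to a fixed finite dimensional subspace, $r$ basis functions per measurement can always be replaced by $r$ positive semidefinite kernels. The same kernels then serve for all losses and all Hilbert space valued measurements. As a consequence we determine all lower semicontinuous functionals that are orthomonotone with respect to some regular map with finite dimensional values. Multiple kernel penalties, sums of norms and $\ell_1$ regularization are treated as examples.
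\end{abstract}

\noindent\textbf{Keywords:} Representer Theorems, Subspace Valued Maps, Orthomonotone Functionals, Kernels

\section{Introduction}

Kernel methods are computable because the solution of a regularized learning problem can be sought in a finite dimensional space determined by the inputs. This was shown for splines by \citet{KW}, and for increasing functions of a Hilbert norm by \citet{SHS}.

The converse question asks which regularizers allow such a reduction. For the span of the data, \citet{AMP} showed that a differentiable regularizer must be a nondecreasing function of the norm, and they proved a matrix analogue for multi-task learning. \citet{DS} weakened differentiability to lower semicontinuity in the vector case. \citet{Yu} completed that characterization and also considered matrices. In Banach spaces the span of the data is replaced by its image under a duality map \citep{Schlegel,WX}, or one asks which kernels retain the linear form \citep{SZH,WSZ}.

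\citet{AD} unified the Hilbert space results. They attach a subspace $S(w)$ to each measurement $\ip{\cdot}{w}$ and look for minimizers in $S(w_1)+\dots+S(w_m)$. If $S$ is inclusive, quasilinear, idempotent and of bounded dimension, the regularizers that allow this are the orthomonotone ones. \citet{DJ} formulated the theorem for Hilbert space valued measurements and for inclusive, closed, super additive maps with no bound on the dimension.

These theorems test a regularizer against a given map with a given structure. They do not say which representer theorems exist. A regularizer that fails the test for one map may pass it for another, or may have a representer theorem for a map outside the axioms. We settle this for all maps with finite dimensional values. The contributions are as follows.

\begin{enumerate}
\item[(i)] All axioms on $S$ are removed. If a coercive, weakly lower semicontinuous regularizer has a representer theorem for any map with finite dimensional values, then minimizers can be found in the closure of the set of vectors
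\[
e+\sum_{j=1}^d\sum_{i=1}^m K_jL_i^*z_{ij},\qquad e\in E,\quad z_{ij}\in\cZ_i .
\]
Here $L_i:\cH\to\cZ_i$ are the measurement operators. The finite dimensional space $E$ and the positive semidefinite operators $K_j$ depend on neither the measurements nor the loss. The least possible $d$ equals the least possible number of basis functions per measurement, not counting a fixed finite dimensional space (Theorem~\ref{thm:main}).
\item[(ii)] For convex regularizers the condition is made explicit: the support functions of the sublevel sets must be locally functions of finitely many linear and quadratic forms (Corollary~\ref{cor:convex}).
\item[(iii)] Orthomonotonicity is solved for all regular maps with finite dimensional values at once. In suitable orthonormal coordinates, every lower semicontinuous orthomonotone functional is a multi-task regularizer with finitely many additional free variables (Theorem~\ref{thm:ortho}).
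\end{enumerate}

Section~\ref{sec:prelim} collects the preliminaries on operators, subspace valued maps and orthomonotone functionals. Section~\ref{sec:main} proves the sufficient condition, then its necessity, and then the explicit characterizations. Section~\ref{sec:ex} gives examples. The appendix states the classical results that we use and proves two lemmas.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\cH$ is a real, separable, infinite dimensional Hilbert space. A regularizer is a functional $\Omega:\cH\to\R\cup\{+\infty\}$ whose domain $\dom\Omega=\{\Omega<\infty\}$ is nonempty. It is \emph{inf-compact} if its sublevel sets are weakly compact, that is, if it is weakly lower semicontinuous and coercive.

We write $P_V$ for the orthogonal projection onto $V$ and $\rightharpoonup$ for weak convergence. Subspaces are metrized by $\|P_V-P_{V'}\|$. Bold letters denote finite nonempty tuples. Positive semidefinite operators are understood to be bounded and self-adjoint. The classical results (F1)--(F3) are stated in Appendix~\ref{app:facts}.

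\subsection{Spaces of Continuous Linear Operators}

For a linear space $\cK$ of operators write $\cK w=\{Kw:K\in\cK\}$ and $\cK\bw=\sum_i\cK w_i$. For a subspace $V$ write $\cK V=\sum_{w\in V}\cK w$.

\begin{definition}[Reduced spaces and full tuples]
A finite dimensional space $\cK$ of bounded operators on $\cH$ is \emph{reduced} if it contains no nonzero operator of finite rank. Given a finite dimensional $E\subseteq\cH$, a tuple $\bw\in\cH^m$ is \emph{full} for $(E,\cK)$ if the following map is injective:
\[
\Lambda_{\bw}:E\times\cK^m\to\cH,\qquad \Lambda_\bw(e,A_1,\dots,A_m)=e+\sum_iA_iw_i .
\]
\end{definition}

Any finite dimensional $\cK$ can be made reduced at the cost of enlarging $E$. From a spanning set keep a maximal subset that is independent modulo finite rank operators, and add to $E$ the ranges of the finite rank members of $\cK$. The spaces $E+\cK w$ can only grow.

The next lemma is a form of the lemma of \citet{Amitsur} on locally linearly dependent operators; see also \citet{BS}. A proof is included in the appendix.

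\begin{lemma}[Local independence]\label{lem:full}\leavevmode
\begin{enumerate}
\item[(a)] Let $\cK$ be any linear space of linear maps between two Hilbert spaces, and suppose that $\dim\cK w$ attains a finite maximum at $w_*$. Every $K\in\cK$ with $Kw_*=0$ has its range in $\cK w_*$.
\item[(b)] Let $\cK$ be reduced, $E$ finite dimensional, and $\cM\subseteq\cH$ a closed subspace of finite codimension. The full tuples form a dense open subset of $\cM^m$.
\item[(c)] Let $\mathcal T$ be a finite dimensional space of bounded operators on $\cH$, and $E$ finite dimensional. For all $w$ in a dense open set, every $T\in\mathcal T$ with $Tw\in E$ has finite rank.
\end{enumerate}
\end{lemma}

\begin{remark}[Continuity of components]\label{rem:cont}
For an injective linear map $\Lambda$ on a finite dimensional Euclidean space, the left inverse $\Lambda^+=(\Lambda^*\Lambda)^{-1}\Lambda^*$ depends smoothly on $\Lambda$. If $\Lambda_n\to\Lambda$ and $g_n\rightharpoonup g$, then $\Lambda_n^+g_n\to\Lambda^+g$.

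In particular, let $M_i^n\to M_i$ be finite dimensional subspaces with $M_1+\dots+M_m$ direct. If $g_n\in\sum_iM_i^n$ and $g_n\rightharpoonup g$, then $g\in\sum_iM_i$, and the components of $g_n$ converge in norm to those of $g$. To see this, take $\Lambda_n(x_1,\dots,x_m)=\sum_iP_{M_i^n}x_i$ on $\prod_iM_i$.
\end{remark}

\subsection{Subspace Valued Maps}

\begin{definition}[Finite maps and kernel maps]
A \emph{finite map} is an arbitrary assignment of a finite dimensional subspace $S(w)\subseteq\cH$ to each $w\in\cH$. We put $S(\bw)=\sum_iS(w_i)$. A \emph{kernel map} is a map $w\mapsto E+\cK w$, where $E$ is finite dimensional and $\cK=\Span\{K_1,\dots,K_d\}$ for some $d\ge0$ positive semidefinite operators $K_j$.
\end{definition}

\begin{example}[Evaluation operators]
Let $\cH$ be a reproducing kernel Hilbert space of $\cZ$-valued functions, and let $L_xf=f(x)$. Then $k_j(x,x')=L_xK_jL_{x'}^*$ is a positive semidefinite operator valued kernel, and $K_jL_x^*z=k_j(\cdot,x)z$. A kernel map thus produces the expansions $e+\sum_{i,j}k_j(\cdot,x_i)z_{ij}$.
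\end{example}

\begin{definition}[Representing maps and pinned vectors]
For $f\in\dom\Omega$ and a tuple $\bw$, let
\[
B(f,\bw)=\{g\in\cH:\ \Omega(g)\le\Omega(f),\ \ip{g-f}{w_i}=0\text{ for all }i\}.
\]
A finite map $S$ \emph{represents} $\Omega$ if $B(f,\bw)\cap S(\bw)\neq\emptyset$ for all such $f$ and $\bw$. A vector $g\in\dom\Omega$ is \emph{pinned} by $\bw$ if $B(g,\bw)=\{g\}$.
\end{definition}

Pinned vectors are the unique solutions of interpolation problems. They allow us to compare the values of $S$ at different points.

\begin{lemma}[Pinned vectors]\label{lem:pin}
Let $\Omega$ be inf-compact.
\begin{enumerate}
\item[(a)] If $g$ is pinned by $\bw$, it is pinned by every tuple $\bv$ whose span contains all $w_i$. It then lies in $S(\bv)$ for every $S$ that represents $\Omega$.
\item[(b)] Given $f\in\dom\Omega$ and $\bw$, for all $z$ in a comeager set, $B(f,\bw)$ contains a vector pinned by $(\bw,z)$.
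\item[(c)] If $g$ is pinned by $\bw$, $\bw^n\to\bw$ and $g_n\in B(g,\bw^n)$, then $g_n\rightharpoonup g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b), every maximizer of $\ip{\cdot}{z}$ on the weakly compact set $B(f,\bw)$ is a subgradient at $z$ of the support function of that set. By (F1) the maximizer $g$ is unique for comeager many $z$. Every member of $B(g,(\bw,z))$ is again a maximizer, so $g$ is pinned. For (c), the $g_n$ lie in a weakly compact set, and every weak cluster point lies in $B(g,\bw)$.
\end{proof}

For maps given by linear operators, it suffices to verify representation approximately, on a somewhere dense set, and with one spare vector $w_0$. The proof is in the appendix.

\begin{lemma}[From a dense set to all measurements]\label{lem:dense}
Let $\Omega$ be inf-compact, $\cK$ reduced, $E$ finite dimensional, $O\subseteq\cH$ open and $u\in O$. Suppose that for every $f\in\dom\Omega$, $m\ge1$ and $\varepsilon>0$ there is a dense set of tuples $\bw=(w_0,\dots,w_m)\in O^{m+1}$ for which some $g\in E+\cK\bw$ satisfies
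\[
\Omega(g)\le\Omega(f),\qquad |\ip{g-f}{w_i}|\le\varepsilon\quad(1\le i\le m).
\]
Then $w\mapsto E+\cK u+\cK w$ represents $\Omega$.
\end{lemma}

\subsection{Orthomonotone Functionals}

The following notions are those of \citet{AD}, without their uniform bound on $\dim S(w)$.

\begin{definition}[Regular maps and orthomonotonicity]
A finite map $S$ is \emph{regular} if it is inclusive, quasilinear and idempotent. These mean, respectively,
\[
w\in S(w),\qquad S(\alpha w+\beta w')\subseteq S(w)+S(w'),\qquad S(v)\subseteq S(w)\ \text{ for }v\in S(w).
\]
A functional $\Omega$ is \emph{orthomonotone} with respect to a finite map $S$ if $\Omega(f+z)\ge\Omega(f)$ whenever $z\perp S(f)$.
\end{definition}

Call a subspace $V$ \emph{$S$-invariant} if $S(v)\subseteq V$ for all $v\in V$. For regular $S$, each $S(\bw)$ is $S$-invariant, and so is a sum of $S$-invariant subspaces.

\begin{lemma}[Orthomonotone implies represented]\label{lem:om}
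If $\Omega$ is orthomonotone with respect to a regular finite map $S$, then $S$ represents $\Omega$. If $\Omega$ is also lower semicontinuous, it is weakly lower semicontinuous.
\end{lemma}

\begin{proof}
For $V=S(\bw)$ we have $f-P_Vf\perp S(P_Vf)$. Hence $\Omega(P_Vf)\le\Omega(f)$, and $P_Vf\in B(f,\bw)$ when $f\in\dom\Omega$. If a net $f_\alpha$ converges weakly to $f$, then $P_{S(f)}f_\alpha\to f$ in norm. So $\liminf\Omega(f_\alpha)\ge\liminf\Omega(P_{S(f)}f_\alpha)\ge\Omega(f)$.
\end{proof}

\begin{remark}[The two sided inequality]
\citet{DJ} also require $\Omega(f+z)\ge\Omega(z)$. This second inequality is not necessary for a representer theorem. For a unit vector $e$, the regular map $S(w)=\Span\{w,e\}$ represents $\Omega(f)=\|f-e\|^2$, yet $\Omega(e+z)<\Omega(z)$ for $z\perp e$. We therefore use the one sided notion, which includes the two sided one.
\end{remark}

\section{Generalized Representer Theorem}\label{sec:main}

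Let $L_i:\cH\to\cZ_i$, $1\le i\le m$, be bounded linear operators into arbitrary Hilbert spaces. Let $C:\cZ_1\times\dots\times\cZ_m\to\R\cup\{+\infty\}$ be any function, and let $\gamma>0$. The learning problem is to minimize
\begin{equation}\label{eq:J}
J(f)=C(L_1f,\dots,L_mf)+\gamma\,\Omega(f).
\end{equation}
Regularizers composed with a further operator are treated in Corollary~\ref{cor:comp}. We begin with sufficiency.

\begin{theorem}[Sufficient condition]\label{thm:suff}
Let $\Omega$ be inf-compact and represented by a kernel map $w\mapsto E+\cK w$. For every closed subspace $V$ and every $f\in\dom\Omega$ there is $g\in\Close(E+\cK V)$ with $g-f\perp V$ and $\Omega(g)\le\Omega(f)$. Consequently every functional \eqref{eq:J} that has a minimizer has one in
\begin{equation}\label{eq:rep}
\Close\Big(E+\sum_{j=1}^d\sum_{i=1}^mK_jL_i^*\cZ_i\Big).
\end{equation}
\end{theorem}

\begin{proof}
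As $\bw$ ranges over tuples from $V$, the weakly compact sets $B(f,\bw)\cap\Close(E+\cK V)$ have the finite intersection property. Take $g$ in their intersection. For $V=\Close(\sum_iL_i^*\cZ_i)$, the vector $g$ lies in \eqref{eq:rep} and $L_ig=L_if$ for all $i$. Thus $J(g)\le J(f)$.
\end{proof}

Necessity rests on two propositions. The first extracts linear operators from an arbitrary finite map. Its fourth step is modelled on the proof of the fundamental theorem of projective geometry \citep{Artin} and on the extension of almost additive functions \citep{deBruijn}.

\begin{proposition}[Linearization]\label{prop:lin}
Let a finite map $S$ represent an inf-compact $\Omega$. There are a finite dimensional $E$ and a reduced $\cK$ such that $w\mapsto E+\cK w$ represents $\Omega$, and $\cK w\subseteq E+S(w)$ for all $w$.
\end{proposition}

\begin{proof}
\emph{Step 1: a closed substitute for the graph of $S$.}
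By Baire's theorem there is a least integer $r\ge0$ such that, for some finite dimensional $E$ and with $Q=P_{E^\perp}$, the set
\[
G=\{w:\dim QS(w)=r\}
\]
is nonmeager. Fix this $E$. In this proof, $F$ always denotes a finite dimensional subspace of $E^\perp$. The minimality of $r$, applied to $E+F$, shows that $\{w\in G:QS(w)\cap F\ne0\}$ is meager.

Let $\mathbb G$ be the Polish space of $r$-dimensional subspaces of $E^\perp$. Let $Y$ consist of the points of $\cH\times\mathbb G$ such that, for each neighbourhood $\mathcal V$ of the point, the set $\{w\in G:(w,QS(w))\in\mathcal V\}$ is nonmeager. Then $Y$ is closed, hence Polish. By second countability, $(w,QS(w))\in Y$ for all $w\in G$ outside a meager set. In particular $Y\ne\emptyset$.

Write $y=(w_y,M_y)$ for $y\in Y$, and call $y$ a \emph{graph point} if $M_y=QS(w_y)$. Removing three meager sets from a nonmeager one gives the following.
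\begin{itemize}
\item[$(*)$] Given $F$ and a meager set $X\subseteq\cH$, every nonempty open subset of $Y$ contains a graph point $y$ with $w_y\notin X$ and $M_y\cap F=0$.
\end{itemize}

\emph{Step 2: the part of $M_y$ that is used.}
Call $\by\in Y^m$ \emph{free} if $\sum_iM_{y_i}$ is direct. Say that $g$ is pinned by $\by$ if it is pinned by $(w_{y_1},\dots,w_{y_m})$.

If $g$ is pinned by a free $\by$, then $Qg\in\sum_iM_{y_i}$. Indeed, approximate the $y_i$ by graph points $(w_i^n,QS(w_i^n))$ and take $g_n\in B(g,\bw^n)\cap S(\bw^n)$. Then Lemma~\ref{lem:pin}(c) and Remark~\ref{rem:cont} apply.

Define $N(y)\subseteq M_y$ as the span of the first components of all such $Qg$, over all free tuples with $y_1=y$. Permuting the entries of a tuple gives
\begin{equation}\label{eq:N0}
Qg\in\textstyle\sum_iN(y_i)\quad\text{whenever $g$ is pinned by a free $\by$.}
\end{equation}
We claim three properties.
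\begin{itemize}
\item[(N1)] If $y^n\to y$ in $Y$ and $s\in N(y)$, there are $s_n\in N(y^n)$ with $s_n\to s$.
\item[(N2)] If $\bv$ is any tuple in $\cH$ with $w_y\in\Span\bv$, then $N(y)\subseteq QS(\bv)$.
\item[(N3)] If $\mathbf a\in Y^k$ is free and $w_y\in\Span\{w_{a_1},\dots,w_{a_k}\}$, then $N(y)\subseteq\sum_jN(a_j)$.
\end{itemize}
It suffices to treat the first component $s$ of $Qg$, where $g$ is pinned by a free $(y_1,\dots,y_m)$ with $y_1=y$.

Let $y_1^n\to y_1$ and let $F$ be given. By $(*)$, extend the tuple to a free $(y_1,\dots,y_{m+1})$. For each $n$, use $(*)$ to choose successively graph points $y_i^n$ within $1/n$ of $y_i$, for $2\le i\le m+1$, so that the sum
\begin{equation}\label{eq:direct}
(F+M_{y_1^n})\oplus M_{y_2^n}\oplus\dots\oplus M_{y_{m+1}^n}
\end{equation}
is direct. Write $w_i^n=w_{y_i^n}$. By Lemma~\ref{lem:pin}(b), the last choice can be made so that $B(g,(w_1^n,\dots,w_m^n))$ contains a vector $g_n$ pinned by $\by^n$. Then $g_n\rightharpoonup g$ by Lemma~\ref{lem:pin}(c). By Remark~\ref{rem:cont}, the first components $s_n\in N(y_1^n)$ of $Qg_n$ converge to $s$. This proves (N1).

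For (N2), take $y_1^n=y$ and $F=QS(\bv)$. The vector $g_n$ is also pinned by $(\bv,w_2^n,\dots,w_{m+1}^n)$. Since the $y_i^n$ with $i\ge2$ are graph points, $Qg_n\in F+\sum_{i\ge2}M_{y_i^n}$. Comparing components in \eqref{eq:direct} gives $s_n\in F$, so $s\in F$.

For (N3), take $y_1^n=y$ and $F=\sum_jM_{a_j}$. The tuple $(\mathbf a,y_2^n,\dots,y_{m+1}^n)$ is free and pins $g_n$. By \eqref{eq:N0}, $Qg_n\in\sum_jN(a_j)+\sum_{i\ge2}M_{y_i^n}$. The same comparison gives $s\in\sum_jN(a_j)$.

\emph{Step 3: descent to $\cH$.}
Let $d=\max_Y\dim N$ and $Y_0=\{y:\dim N(y)=d\}$. By (N1), $Y_0$ is open in $Y$ and $N$ is continuous on $Y_0$. Say that $y\in Y_0$ \emph{lifts} $v\in\cH$ if $v=tw_y$ for some $t>0$, and let $D$ be the set of vectors that have a lift. By (N3) with $k=1$, the space $N(v):=N(y)$ does not depend on the lift.

The set $D$ is analytic, and it is nonmeager by $(*)$. By (F3) it is comeager in some open ball. Being invariant under dilations, it is comeager in the union $O$ of the positive multiples of that ball. This is an open convex cone, so $O+O\subseteq O$ and $O-O=\cH$. Preimages of open sets under $v\mapsto N(v)$ are analytic. By (F3), the restriction of $N$ to some comeager subset of $O$ is continuous.

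Let $D_F$ be the analytic set of vectors having a lift $y$ with $M_y\cap F=0$. It is comeager in $O$. Otherwise, by (F3), $D_F\cap O'$ would be meager for some nonempty open $O'\subseteq O$. Since $O'$ meets $D$, the open set $\{y\in Y_0:tw_y\in O'\}$ is nonempty for some $t>0$. Applying $(*)$ to it with $X=t^{-1}(D_F\cap O')$ gives a contradiction.

Call $\bv\in O^m$ \emph{free} if its entries have lifts that form a free tuple. The free tuples form an analytic set. By the previous paragraph, the Kuratowski--Ulam theorem and induction on $m$, this set is comeager in $O^m$. For free $\bv$ the sum $\sum_iN(v_i)$ is direct. By (N3) it contains $N(v)$ for every $v\in D\cap\Span\bv$.

\emph{Step 4: $N$ is given by linear operators.}
For $(u,v,v')\in O^3$ consider the seven sums
\[
u,\quad v,\quad v',\quad u+v,\quad u+v',\quad v+v',\quad u+v+v'.
\]
Any two of them define a surjective, hence open, bounded linear map $\cH^3\to\cH^2$. So, for comeager many triples, the triple is free and the seven sums are pairwise free. By the Kuratowski--Ulam theorem, fix $u$ such that this holds for comeager many $(v,v')\in O^2$.

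Suppose that $u,v,u+v$ are pairwise free. The $d$-dimensional space $N(u+v)$ lies in $N(u)\oplus N(v)$ and meets both summands trivially. Hence
\[
N(u+v)=\{e+T(v)e:e\in N(u)\}
\]
for a unique linear isomorphism $T(v):N(u)\to N(v)$. This defines $T$ on a comeager subset of $O$, with values in the Banach space of linear maps $N(u)\to\cH$. The vector $-T(v)e$ is the second component of $e$ in $N(u+v)\oplus N(v)$. By Remark~\ref{rem:cont}, the restriction of $T$ to some comeager $O_1\subseteq O$ is continuous.

Take $(v,v')$ in the comeager set above and $e\in N(u)$, and put $x=e+T(v+v')e\in N(u+v+v')$. Decompose $x$ in $N(u)\oplus N(v)\oplus N(v')$. The first component is $e$, because $N(v+v')\subseteq N(v)+N(v')$. The second is $T(v)e$, because $x\in N(u+v)+N(v')$. The third is $T(v')e$, because $x\in N(u+v')+N(v)$. Therefore
\begin{equation}\label{eq:add}
T(v+v')=T(v)+T(v')
\end{equation}
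for comeager many $(v,v')\in O^2$.

Let $O_2$ be the set of $v\in O_1$ for which \eqref{eq:add} holds for comeager many $v'\in O$. It is comeager in $O$. Suppose $v_n\in O_2$ and $v_n\to v\in O$. Choose one $v'\in O$ such that \eqref{eq:add} holds for every $(v_n,v')$, and such that $v+v'$ and all $v_n+v'$ lie in $O_1$. Then $T(v_n)=T(v_n+v')-T(v')$ converges.

It follows that $T|_{O_2}$ has a continuous extension $\widetilde T$ to $O$, which is additive by density. The formula $\widetilde T(a-b)=\widetilde T(a)-\widetilde T(b)$ extends it to a continuous additive, hence bounded linear, map on $\cH$. Let $\cK$ be the space of operators $v\mapsto\widetilde T(v)e$ with $e\in N(u)$. It is finite dimensional, its members take values in $E^\perp$, and
\begin{equation}\label{eq:NK}
N(v)=\cK v\qquad(v\in O_2).
\end{equation}

\emph{Step 5: conclusion.}
Fix $w\in\cH$. For some $t>0$ the open set $\{y\in Y_0:w_y\in O,\ w_y+tw\in O\}$ is nonempty. By $(*)$ there is $v$ with $v,\,v+tw\in O_2$ and
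\[
QS(v)\cap\big(QS(w)+\cK w\big)=0.
\]
For $K\in\cK$, \eqref{eq:NK} and (N2) give $tKw=K(v+tw)-Kv\in QS(v)+QS(w)$. The choice of $v$ forces $Kw\in QS(w)\subseteq E+S(w)$.

Now fix $f\in\dom\Omega$ and $m$. By the Kuratowski--Ulam theorem and Lemma~\ref{lem:pin}(b), there is a dense subset of $O^{m+1}$ consisting of free tuples $\bw=(w_0,\dots,w_m)\in O_2^{m+1}$ that pin some $g\in B(f,(w_1,\dots,w_m))$. By \eqref{eq:N0} and \eqref{eq:NK}, $g\in E+\cK\bw$.

Both conclusions survive when $E$ is enlarged and $\cK$ is replaced by a reduced subspace as in Section~2.1. Lemma~\ref{lem:dense} then applies, and adding $\cK u$ to $E$ completes the proof.
\end{proof}

The second proposition shows that only positive semidefinite operators are needed.

\begin{proposition}[Positivity]\label{prop:pos}
Let $\Omega$ be inf-compact and represented by $w\mapsto E+\cK w$, with $E$ finite dimensional and $\cK$ reduced. Let $\cK_+$ be the span of those members of $\cK$ that differ from a positive semidefinite operator by an operator of finite rank. Then $w\mapsto E+\cK_+w$ represents $\Omega$.
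\end{proposition}

\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:dense} for $\cK_+$, with $O=\cH$ and $u=0$. Fix $f$, $m$, $\varepsilon$ and a tuple $\bw=(w_0,\dots,w_m)$ that is full for $(E,\cK)$. Such tuples form a dense open set. Let $B=\{\Omega\le\Omega(f)\}$ and $\rho=\sup_{g\in B}\|g\|$, and choose $\lambda>0$ with $\lambda\varepsilon^2\ge4\rho(\|w_0\|+1)$. For $\bx\in\cH^{m+1}$ put
\[
\psi(g,\bx)=\ip g{x_0}-\frac\lambda2\sum_{i=1}^m\big(\ip g{x_i}-\ip f{w_i}\big)^2,\qquad
\varphi(\bx)=\max_{g\in B}\psi(g,\bx).
\]
As a function of $x_0$, $\varphi$ is convex and Lipschitz, and every maximizer is a subgradient. By (F1), after an arbitrarily small change of $w_0$, the maximizer $\bar g$ at $\bx=\bw$ is unique. Comparing it with $f$ gives
\[
\frac\lambda2\sum_{i=1}^m\ip{\bar g-f}{w_i}^2\le2\rho\|w_0\|,
\]
so $|\ip{\bar g-f}{w_i}|\le\varepsilon$ for $i\ge1$. It remains to prove $\bar g\in E+\cK_+\bw$.

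The value $\psi(g,\bx)$ depends on $g$ only through the numbers $\ip g{x_i}$. So for each $\bx$ we can choose a maximizer of the form
\[
g(\bx)=e(\bx)+\sum_{j=0}^mA_j(\bx)x_j,\qquad e(\bx)\in E,\quad A_j(\bx)\in\cK .
\]
Put $\alpha_0=1$ and $\alpha_i(\bx)=-\lambda(\ip{g(\bx)}{x_i}-\ip f{w_i})$ for $i\ge1$. By uniqueness, $g(\bx)\rightharpoonup\bar g$ as $\bx\to\bw$. Hence the $\alpha_i$ are continuous at $\bw$, and so are the $A_j$ by Remark~\ref{rem:cont}.

Let $U$ be any finite dimensional subspace containing the $w_i$ and $E+\cK\bw$, and let $P=P_U$. For each $g\in B$, the function $\psi(g,\bx)+\frac12\lambda\rho^2\|\bx\|^2$ is convex in $\bx$. Therefore $\varphi(\bx)+\frac12\lambda\rho^2\|\bx\|^2$ is convex on $U^{m+1}$, with subgradient
\[
\big(\alpha_i(\bx)Pg(\bx)\big)_{i=0}^m+\lambda\rho^2\bx .
\]
By (F2), at almost every $\bx\in U^{m+1}$ the map $(\alpha_iPg)_{i}$ is differentiable with symmetric derivative.

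Take such an $\bx$, so close to $\bw$ that $P\Lambda_\bx$ is injective. Since $\alpha_0=1$, the map $Pg$ is differentiable at $\bx$. Hence so are the $\alpha_i$ and $(e,A_0,\dots,A_m)=(P\Lambda_\bx)^+Pg$. Let $H_{ij}:U\to U$ be the derivative of $\alpha_iPg$ with respect to $x_j$. By the product rule, $H_{ij}-\alpha_iPA_j|_U$ takes values in the range of $P\Lambda_\bx$. Its rank is therefore at most
\[
\nu=\dim E+(m+1)\dim\cK,
\]
which does not depend on $U$. Moreover $H_{0j}=H_{j0}^*$ by symmetry, and $H_{00}$ is positive semidefinite by convexity in $x_0$. Thus at $\bx$:
\begin{itemize}
\item $P(A_j-\alpha_jA_0^*)|_U$ has rank at most $2\nu$, for $0\le j\le m$;
\item the form $\ip{A_0h}h$ is not negative definite on any $(\nu+1)$-dimensional subspace of $U$.
\end{itemize}
Both conditions are closed, so they hold at $\bw$.

From now on evaluate at $\bw$. Since $U$ may contain any given finite set, each $A_j-\alpha_jA_0^*$ has rank at most $2\nu$, and the negative part of $A_0+A_0^*$ has rank at most $\nu$. Taking $j=0$ shows that $A_0-A_0^*$ has finite rank, so $A_0\in\cK_+$. Then $A_j-\alpha_jA_0$ is a finite rank member of $\cK$, so it is zero. Hence $\bar g\in E+\cK_+\bw$.
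\end{proof}

\begin{theorem}[Generalized Representer Theorem, necessary and sufficient conditions]\label{thm:main}
Let $\Omega$ be inf-compact. Let $c:\R\to[0,\infty)$ be lower semicontinuous and vanish exactly at $0$, for instance $c(t)=t^2$. The following are equivalent.
\begin{enumerate}
\item There is a finite map $S$ such that, for all $m\ge1$, $\bw\in\cH^m$, $b\in\R^m$ and $\gamma>0$, the functional
\begin{equation}\label{eq:scalar}
\sum_{i=1}^mc\big(\ip f{w_i}-b_i\big)+\gamma\,\Omega(f)
\end{equation}
has a minimizer in $S(w_1)+\dots+S(w_m)$.
\item Some kernel map represents $\Omega$.
\item There are a finite dimensional $E$ and positive semidefinite $K_1,\dots,K_d$ such that every functional \eqref{eq:J} that has a minimizer has one in the space \eqref{eq:rep}.
\end{enumerate}
Moreover, every $S$ as in 1 represents $\Omega$. For every finite map $S$ that represents $\Omega$, the space $E$ and the operators $K_j$ in 2 and 3 can be chosen so that $\cK$ is reduced and
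\begin{equation}\label{eq:contain}
K_jw\in E+S(w)\qquad\text{for all }w\in\cH\text{ and all }j.
\end{equation}
If $S(w)=E_0+S_1(w)$ with $E_0$ fixed and $\dim S_1(w)\le r$ for all $w$, one can also take $d\le r$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:suff} gives $2\Rightarrow3$. The functionals \eqref{eq:scalar} are inf-compact and so have minimizers. Hence $3\Rightarrow1$, with $S(w)=E+\cK w$.

Assume 1. We let $\gamma\to0$, as in \citet{AMP}. Given $f\in\dom\Omega$ and $\bw$, put $b_i=\ip f{w_i}$ and let $g_\gamma\in S(\bw)$ minimize \eqref{eq:scalar}. Comparison with $f$ yields
\[
\Omega(g_\gamma)\le\Omega(f),\qquad \sum_ic\big(\ip{g_\gamma-f}{w_i}\big)\le\gamma\big(\Omega(f)-\min\Omega\big).
\]
The $g_\gamma$ are bounded in the finite dimensional space $S(\bw)$, and any cluster point as $\gamma\to0$ lies in $B(f,\bw)$. So $S$ represents $\Omega$.

Now let $S$ be any finite map that represents $\Omega$, and apply Propositions~\ref{prop:lin} and~\ref{prop:pos}. The space $\cK_+$ has a basis $K_j+R_j$, $1\le j\le d$, with $K_j$ positive semidefinite and $R_j$ of finite rank. Add the ranges of the $R_j$ to $E$, and redefine $\cK=\Span\{K_j\}$. This space is reduced and has dimension $d$, and $E+\cK w=E+\cK_+w$ for all $w$. This proves 2 and \eqref{eq:contain}.

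For the last claim, add $E_0$ to $E$ and take a full vector $w$. Then
\[
\dim E+d=\dim(E+\cK w)\le\dim(E+S_1(w))\le\dim E+r.\qedhere
\]
\end{proof}

A kernel map with $d$ operators has the form $E_0+S_1$ with $r=d$. So the least possible $r$ and the least possible $d$ coincide for every inf-compact regularizer.

The conclusion extends to composite regularizers of the kind used by \citet{DJ}, which need not be coercive.

\begin{corollary}[Composition with a linear operator]\label{cor:comp}
Let $\Omega=\Omega_0\circ L$, where $L$ is a bounded operator from $\cH$ to a Hilbert space, with closed range and null space $\cN$, and $\Omega_0$ is inf-compact. If statement 1 of Theorem~\ref{thm:main} holds for $\Omega$, then statement 3 holds for all $L_1,\dots,L_m$ that have finite rank on $\cN$. This is no restriction when $\cN$, or every $\cZ_i$, is finite dimensional.
\end{corollary}

\begin{proof}
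Let $P=P_{\cN^\perp}$. The functional equal to $\Omega$ on $\cN^\perp$ and to $+\infty$ elsewhere is inf-compact. It satisfies statement 1 with the map $w\mapsto PS(Pw)$, so some kernel map $E+\cK w$ represents it.

Let $V=\Close(\sum_iL_i^*\cZ_i)$ and $f\in\dom\Omega$. Theorem~\ref{thm:suff}, applied to $Pf$ and $V\cap\cN^\perp$, gives $g\in\Close(E+\cK V)$ with $\Omega(g)\le\Omega(f)$ and $f-g\perp V\cap\cN^\perp$. So the restriction of $\ip{f-g}{\cdot}$ to $V$ factors through the finite dimensional space $P_\cN V$. It therefore equals $\ip z\cdot$ for some $z\in P_\cN V$. Then $L_i(g+z)=L_if$ and $\Omega(g+z)=\Omega(g)$. It remains to add $P_\cN$ to the operators $K_j$.
\end{proof}

For convex regularizers, orthomonotonicity reappears on the dual side.

\begin{corollary}[Convex regularizers]\label{cor:convex}
Let $\Omega$ be inf-compact with convex sublevel sets, and put $\sigma_t(w)=\max\{\ip fw:\Omega(f)\le t\}$ for $t\ge\min\Omega$. For a kernel map with $\cK$ reduced and with positive semidefinite basis $K_1,\dots,K_d$, the following are equivalent.
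\begin{enumerate}
\item[(a)] The map represents $\Omega$.
\item[(b)] Every $\sigma_t$ is orthomonotone with respect to the map.
\item[(c)] Every $\sigma_t$ is constant along each $C^1$ curve on which
\[
q(w)=\big(P_Ew,\ip{K_1w}w,\dots,\ip{K_dw}w\big)
\]
is constant.
\end{enumerate}
Hence $\Omega$ is represented by some finite map if and only if (c) holds for some such $q$.
\end{corollary}

\begin{proof}
Under (a), the maximum defining $\sigma_t(w)$ is attained at some $g\in E+\cK w$. For $z\perp E+\cK w$ we get $\sigma_t(w+z)\ge\ip g{w+z}=\sigma_t(w)$, which is (b).

If (a) fails for $f$ and $\bw$, put $t=\Omega(f)$, $V=\Span\bw$ and $W=E+\cK V$. The weakly compact convex set $\{(P_Vg,P_{W^\perp}g):\Omega(g)\le t\}$ misses $(P_Vf,0)$. Separation gives $v\in V$ and $z\perp W$ with $\sigma_t(v+z)<\ip fv\le\sigma_t(v)$, so (b) fails.

Assume (b), and let $q$ be constant along a $C^1$ curve $\xi$. Then $\xi'(s)\perp E+\cK\xi(s)$. Since $\sigma_t$ is Lipschitz, $\sigma_t(\xi(s+h))\ge\sigma_t(\xi(s))-o(|h|)$. So the locally Lipschitz function $\sigma_t\circ\xi$ has derivative zero wherever it has a derivative, and it is constant.

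Assume (c), and let $z\perp E+\cK w$. If $w$ is full, $q$ is a submersion at $w$, so $z$ is the velocity at $w$ of a $C^1$ curve in a level set of $q$. Then $\sigma_t(w+hz)=\sigma_t(w)+o(|h|)$, and convexity gives $\sigma_t(w+z)\ge\sigma_t(w)$. For general $w$, approximate $w$ by full vectors in $(\cK z)^\perp$ using Lemma~\ref{lem:full}(b).
\end{proof}

We now determine the orthomonotone functionals. Write an element of $(\ell_2)^n$ as a matrix $W$ with $n$ columns in $\ell_2$, so that $W^\top W$ is its $n\times n$ Gram matrix. Neither convexity nor coercivity is assumed.

\begin{theorem}[All orthomonotone functionals]\label{thm:ortho}
A lower semicontinuous regularizer $\Omega$ is orthomonotone with respect to some regular finite map if and only if there are integers $k\ge0$, $n\ge1$ and a linear isometry of $\cH$ onto $\R^k\oplus(\ell_2)^n$ under which
\[
\Omega(a,W)=h(a,W^\top W),
\]
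where $h(a,\cdot)$ is nondecreasing in the positive semidefinite order for each $a\in\R^k$. If the map has values of dimension at most $r$, one can take $n\le r$.
\end{theorem}

\begin{proof}
A functional of this form is orthomonotone with respect to the regular map
\begin{equation}\label{eq:matrixmap}
(a,W)\mapsto\R^k\oplus\{WM:M\in\R^{n\times n}\}.
\end{equation}
Indeed, a vector orthogonal to this space has the form $(0,Z)$ with $W^\top Z=0$, and adding it increases the Gram matrix by $Z^\top Z$.

Conversely, let $\Omega$ be orthomonotone with respect to a regular finite map $S$. So is $R=\exp(\Omega)+\|\cdot\|^2$. By Lemma~\ref{lem:om}, $R$ is inf-compact and represented by $S$. Take $E$ and $K_j$ from Theorem~\ref{thm:main} for $R$, and enlarge $E$ to a finite dimensional $S$-invariant space. Let $\cA$ be the unital algebra generated by the $K_j$. It is closed under adjoints. By \eqref{eq:contain}, every $S$-invariant space containing $E$ is $\cA$-invariant. Hence
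\begin{equation}\label{eq:orbit}
\cA w\subseteq E+S(w)\qquad(w\in\cH).
\end{equation}

We use the category argument from Kaplansky's lemma on locally algebraic operators. The closed sets $\{w:\dim\cA w\le p\}$, $p\in\mathbb N$, cover $\cH$, so one of them has interior points. It is defined by the vanishing of Gram determinants, which are polynomials along every line, so it is all of $\cH$. Let $w_*$ maximize $\dim\cA w$, and add $S(w_*)$ to $E$. Both $E$ and $E^\perp$ are $\cA$-invariant. By Lemma~\ref{lem:full}(a), each $A\in\cA$ with $Aw_*=0$ has its range in $E$, and so vanishes on $E^\perp$. Thus the algebra $\cA|_{E^\perp}$ is finite dimensional.

Orbits of $\cA$ are finite dimensional, and orthogonal complements of invariant subspaces are invariant. So $E^\perp$ is a countable orthogonal sum of finite dimensional simple $\cA$-modules. They fall into finitely many isomorphism classes, because the algebra acting on them is finite dimensional. An isomorphism between two of them can be replaced by its isometric polar factor, because $\cA$ is closed under adjoints.

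Choose one summand from each class that occurs infinitely often. Let $X$ be their sum and $n=\dim X$. If $w\in X$ has a nonzero component in each chosen summand, then $\cA w=X$, since the summands are simple and pairwise nonisomorphic. By \eqref{eq:orbit}, $n\le\dim S(w)$. Now move the summands of the remaining classes into $E$. We obtain isometries $E\cong\R^k$ and $E^\perp\cong\ell_2\otimes X\cong(\ell_2)^n$, under which each member of $\cA$ acts on $E^\perp$ as $W\mapsto WM$ for some matrix $M$.

For finite dimensional $V\subseteq\ell_2$, the space $E\oplus V^n$ is $\cA$-invariant. Apply the representing property of the kernel map to a basis of this space. The resulting vector lies in the space and differs from $f$ by a vector orthogonal to it, so it is the orthogonal projection of $f$. Therefore
\begin{equation}\label{eq:proj}
R(a,P_VW)\le R(a,W).
\end{equation}

We finish with the argument by small rotations of \citet{DS}, applied to all columns at once. Suppose $W^\top W=Z^\top Z$ and $W^\top Z=0$, and put $W_\theta=W\cos\theta+Z\sin\theta$. Then $W_\theta^\top W_{\theta'}=\cos(\theta-\theta')\,W^\top W$. So the projection onto the column space of $W_{\theta+\delta}$ sends $W_\theta$ to $W_{\theta+\delta}\cos\delta$. Using \eqref{eq:proj} $p$ times gives
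\[
R\big(a,\cos^p(\tfrac{\pi}{2p})\,Z\big)\le R(a,W).
\]
Letting $p\to\infty$, and then exchanging $W$ and $Z$, gives $R(a,Z)=R(a,W)$. Any two matrices with the same Gram matrix can be compared in this way with a third one whose columns are orthogonal to the columns of both. Hence $R$, and with it $\Omega$, depends only on $(a,W^\top W)$. This defines $h$.

Finally let $\Gamma$ be a positive semidefinite matrix. Choose $Z_p\rightharpoonup0$ with $W^\top Z_p=0$ and $Z_p^\top Z_p=\Gamma$. Since $\Omega$ is weakly lower semicontinuous,
\[
h(a,W^\top W)\le\liminf_p\Omega(a,W+Z_p)=h(a,W^\top W+\Gamma).\qedhere
\]
\end{proof}

\begin{remark}[Relation to previous works, and scope]
The form $h(W^\top W)$ is due to \citet{AMP}, for a matrix structure given in advance; see also \citet{Yu}. What is new in Theorem~\ref{thm:ortho} is that every regular finite map forces such a structure. For norms and one basis function per measurement, Theorem~\ref{thm:main} is related to the Blaschke--Kakutani characterization of ellipsoids; see \citet{IMN}.

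As in the earlier converse theorems in Hilbert spaces, the hypothesis ranges over all continuous linear measurements. The framework of \citet{DJ} also allows a nonseparable $\cH$ and maps for which a single $S(w)$ is infinite dimensional. We do not classify those cases. Section~\ref{sec:l1} shows that the form $\sum_iS(w_i)$ cannot be replaced by a mere bound on the dimension of the representer space.
\end{remark}

\section{Application Examples}\label{sec:ex}

\subsection{Multiple Kernel Learning}

For positive semidefinite $K_1,\dots,K_d$ and $1\le p\le\infty$, let
\[
\Omega(f)=\min\Big\{\big\|(\|u_1\|,\dots,\|u_d\|)\big\|_p:\ f=\sum_jK_j^{1/2}u_j\Big\},
\]
with $\min\emptyset=+\infty$. Then $\sigma_1(w)$ is the dual $\ell_{p'}$ norm of the vector $(\ip{K_jw}w^{1/2})_j$. So Corollary~\ref{cor:convex} recovers the familiar representer theorem of multiple kernel learning \citep{BLJ,MP}.

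These regularizers can lie outside the orthomonotone theory. Take $p=\infty$, $K_1=I$, and $K_2=K$ with infinite spectrum. If $Kw\ne0$, the gradient of $\sigma_1$ at $w$ is the unique maximizer defining $\sigma_1(w)$, so it is pinned by $w$. It is a positive multiple of $(I+\theta K)w$ for some $\theta>0$.

If $\Omega$ were orthomonotone with respect to a regular finite map, a map of the form \eqref{eq:matrixmap} would represent it. By Lemma~\ref{lem:full}(c), some $I+\theta K$ would differ from an operator $W\mapsto WM$ by an operator of finite rank. Then $K$ would satisfy a polynomial equation, which is impossible. Thus Theorem~\ref{thm:main} covers regularizers that no regular finite map can handle.

\subsection{Sums of Norms}

Let $L$ be a bounded operator from $\cH$ to a Hilbert space, and $\Delta=L^*L$. The regularizer $\|f\|^2+\|Lf\|^2$ is always represented by the single operator $(I+\Delta)^{-1}$. Without the squares the situation is different.

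\begin{proposition}
The regularizer $\Omega(f)=\|f\|+\|Lf\|$ is represented by some finite map if and only if $\Delta$ has finite spectrum.
\end{proposition}

\begin{proof}
If the spectrum is finite, $S(w)=\Span\{\Delta^jw:j\ge0\}$ is a regular finite map, and $\Omega$ is orthomonotone with respect to it.

Conversely, let a kernel map represent $\Omega$. We may assume that $\Delta$ is not a multiple of $I$. For $Lf\ne0$ put $\theta=\|f\|/\|Lf\|$ and $w=(I+\theta\Delta)f$. By the Cauchy--Schwarz inequality, $\Omega(g)\ge\ip gw/\|f\|$, with equality exactly for the nonnegative multiples of $f$. So $f$ is pinned by $w$, and $f-K(I+\theta\Delta)f\in E$ for some $K\in\cK$.

Apply Lemma~\ref{lem:full}(c) to the span of $I$, $\cK$ and $\cK\Delta$. For $f$ in a dense open set, $(I+\theta\Delta)^{-1}$ differs from a member of $\cK$ by an operator of finite rank. On that set $\theta$ takes infinitely many values, since $\|Lf\|/\|f\|$ is continuous and nonconstant on the connected set $\cH\setminus\{0\}$. So a nontrivial linear combination of these resolvents has finite rank. Clearing denominators gives a nonzero polynomial in $\Delta$ of finite rank, and the spectrum of $\Delta$ is finite.
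\end{proof}

\subsection{$\ell_1$-Regularization}\label{sec:l1}

Let $\cH=\ell_2$, with standard basis $(e_n)$. Suppose that a kernel map with reduced $\cK$ represents $\Omega$, and that $g$ is pinned by every $w$ in a nonempty open set. Choosing $w$ full for $(E+\R g,\cK)$ shows that $g\in E$.

For $\Omega(f)=\|f\|_1^2$, each $e_n$ is pinned by all $w$ near $e_n$. Since $E$ is finite dimensional, no finite map represents $\Omega$. \citet{DJ} treat this regularizer with a coordinate projection map that has infinite dimensional values. For general measurements, no other choice of map avoids such values.

Finally, let $\Omega$ be the gauge of the closed convex hull $B$ of the unit ball and the vectors $\pm2e_n$. Here $\sigma_1(w)=\max\{\|w\|,2\|w\|_\infty\}$. Each $2e_n$ is pinned by all $w$ near $e_n$, so again no finite map represents $\Omega$. However, for $V=\Span\{w_1,\dots,w_m\}$ the space
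\[
V'=V+\Span\{e_n:\|P_Ve_n\|>1/2\}
\]
has dimension at most $5m$, because $\sum_n\|P_Ve_n\|^2\le m$. The support functions of $B$ and $B\cap V'$ agree on $V$. So $P_VB=P_V(B\cap V')$, and every $B(f,\bw)$ meets $V'$. A representer space of dimension $O(m)$ that depends jointly on all inputs therefore does not force a kernel map.

\section{Conclusion}

For inf-compact regularizers on a separable Hilbert space, every representer theorem with finitely many basis functions per measurement contains a multiple kernel representer theorem, up to a fixed finite dimensional space. Linearity, continuity and positivity need not be assumed of the subspace valued map, since a map with these properties can always be extracted from it. The resulting kernels apply to all losses and all Hilbert space valued outputs. When the map is regular, the kernels generate an algebra that is finite dimensional off a finite dimensional subspace, and the orthomonotone regularizers are the monotone functions of a Gram matrix with finitely many free variables.

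\appendix
\section{Appendix}

\subsection{Classical Results}\label{app:facts}

\begin{itemize}
\item[(F1)] \emph{Mazur's theorem} \citep[Theorem~1.20]{Phelps}. A continuous convex function on a separable Banach space is G\^ateaux differentiable, and so has a unique subgradient, at all points of a comeager set.
\item[(F2)] \emph{Alexandrov's theorem} \citep[Theorem~14.25]{Villani}. Let $\phi:\R^n\to\R$ be convex. For almost every $x$, the gradient $\nabla\phi(x)$ exists and there is a symmetric matrix $H$ with
\[
\sup_{p\in\partial\phi(x+h)}\|p-\nabla\phi(x)-Hh\|=o(\|h\|).
\]
In particular, every selection of subgradients is differentiable at such an $x$.
\item[(F3)] \emph{Baire category in Polish spaces} \citep[8.26, 8.38, 8.41 and 21.6]{Kechris}. Analytic sets, that is, continuous images of Polish spaces, have the Baire property. A nonmeager set with the Baire property is comeager in some nonempty open set. If a map into a second countable space pulls open sets back to sets with the Baire property, its restriction to some comeager set is continuous. A subset of a product that has the Baire property is comeager if and only if comeager many of its sections are comeager (Kuratowski--Ulam).
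\end{itemize}
We also use the elementary fact that preimages of meager sets under continuous open maps are meager.

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:full}]
(a) Choose $A_1,\dots,A_p\in\cK$ such that the $A_iw_*$ form a basis of $\cK w_*$. Suppose $Kw_*=0$ and $Kv\notin\cK w_*$. For small $t\neq0$, the vectors $A_i(w_*+tv)$ and $t^{-1}K(w_*+tv)=Kv$ are independent. This contradicts maximality.

(b) For a finite dimensional $F$, apply (a) to the maps $P_{F^\perp}K|_\cM$ with $K\in\cK$. This gives $w\in\cM$ such that $Kw\in F$ implies $K\cM\subseteq F+\cK w$. Such a $K$ has finite rank, so it is zero. Taking successively $F=E$, $F=E+\cK w_1$, and so on, produces one full tuple in $\cM^m$. The function $\det(\Lambda_\bw^*\Lambda_\bw)$ is continuous, polynomial along every line, and nonzero at this tuple. So it is nonzero on a dense open subset of $\cM^m$.

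(c) Write $\mathcal T=\mathcal T_0\oplus\mathcal T_1$, where $\mathcal T_0$ consists of the finite rank members. Apply (b) to the reduced space $\mathcal T_1$ and to the sum of $E$ and the ranges of the members of $\mathcal T_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
Fix $f\in\dom\Omega$ and $\bv=(v_1,\dots,v_k)$, and put $W=E+\cK u+\cK\bv$. Let $Z\subseteq W^\perp$ be finite dimensional. The closed space $\cM=\{w:\cK w\perp Z\}$ has finite codimension and contains $u$ and the $v_i$. For small $t>0$ the tuple
\[
\mathbf p=(u,\ u,\ u+tv_1,\ \dots,\ u+tv_k),
\]
indexed from $0$, has its entries in $\cM\cap O$.

By Lemma~\ref{lem:full}(b), $\mathbf p$ is a limit of full tuples with entries in $\cM\cap O$. At each of these tuples $\bw$, the space $E+\cK\bw$ is orthogonal to $Z$, and the projection $\Lambda_\bw\Lambda_\bw^+$ onto it is continuous in $\bw\in\cH^{k+2}$. We perturb these tuples slightly into the dense sets of the hypothesis. This gives $\bw^n\to\mathbf p$ and vectors $g_n$ in the bounded set $\{\Omega\le\Omega(f)\}$ with
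\[
P_Zg_n\to0,\qquad \ip{g_n-f}{w_i^n}\to0\quad(1\le i\le k+1).
\]
A weak cluster point $g$ satisfies $\Omega(g)\le\Omega(f)$ and $g\perp Z$, and $g-f$ is orthogonal to $u$ and to every $u+tv_i$. Thus $B(f,\bv)\cap Z^\perp\ne\emptyset$.

As $Z$ varies, these weakly compact sets have the finite intersection property. Their intersection is $B(f,\bv)\cap W$, which is therefore nonempty.
\end{proof}

\end{document}
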